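# Stable Jamming and Generic Failure of the Quasidifferential Descent Method in Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fominyh reduces the problem of steering a nonsmooth system between two points to minimizing a functional in which the trajectory and its derivative are independent variables. He then applies steepest descent in $L^2$ with exact line search. This paper asks whether convergence to a nonstationary point (jamming) is exceptional for that functional. It is not, even for linear systems, where the functional is convex. For piecewise smooth systems it is proved that, near a nonresonant point of small slope, the sum of the steps of a generic short-step run is at most a multiple of the initial residual of the differential equation. It follows that, for almost every linear system, each solution of the steering problem is a limit of nonstationary points which trap generic nearby runs. A global result is obtained for the Lagrange problem with a controllable linear system, a positive definite quadratic cost, generic boundary data and a large penalty factor: from a generic starting point the values of the functional do not tend to the minimum. The proofs rest on a lemma on sign changes which replaces the sufficient decrease condition.

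## 1. Introduction

Fominyh (2022a) proposed a method for bringing a system $\dot x=f(x,u,t)$ with a quasidifferentiable right-hand side from one point to another. The derivative $z=\dot x$ is treated as a separate unknown. The residual $z-f(x,u,t)$ is penalized in $L^1$, and the relation between $x$ and $z$ is penalized quadratically. The steepest descent direction can then be found independently at each time moment, and the step is chosen by exact one-dimensional minimization. The same construction is applied to variational problems in Fominyh (2022b).

Section 8 of Fominyh (2022a) notes that convergence is not guaranteed. It suggests that a stationary point is nevertheless reached "as a rule", because the known counterexamples are very special and are destroyed by computational tolerances. One may therefore ask whether the exact method jams on the very functional for which it was designed, and how often.

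Let us review what is known. Finite-dimensional convex functions on which steepest descent with exact line search jams were constructed by Demyanov and Malozemov (1990), Wolfe (1975), and Hiriart-Urruty and Lemaréchal (1993). The last two examples are stable under perturbation of the starting point, but all three were built for the purpose. Asl and Overton (2020) proved failure from almost every point for $a|x_1|+x_2+\dots+x_n$ with large $a$ and an Armijo–Wolfe search. Xie (2026) constructed a convex example for the BFGS method. In functional spaces, positive results concern modified methods for special classes of functionals (Fominyh, 2024a, 2024b) and codifferential descent (Dolgopolik, 2018). We know of no result on the size of the set of bad starting points for the exact method in a functional space.

We prove failure for whole classes of control problems. As in Asl and Overton (2020), it is deduced from summability of the steps. In their setting the Armijo condition makes each decrease of the function at least proportional to the step. An exact search has no such property, since a long step may give almost no decrease. The new idea is to use the continuum of time moments. A step gives almost no decrease only if the components of the residual that change sign start almost at zero. These components move at speeds depending on $t$, so a common sequence of steps cannot return many of them to zero twice.

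## 2. Basic Definitions and Notation

Section 3 states the problem. Section 4 reduces it to a question about sign changes, and Section 5 gives the main estimate for piecewise smooth systems. Linear systems are treated in Section 6, and Section 7 contains examples. The limits of the results are discussed in Section 8.

Put $H=L^2_n[0,T]\times L^2_n[0,T]\times L^2_m[0,T]$. Its elements are written $\xi=(x,z,u)$, and $w=(x,u)$. We write $\|\cdot\|$ for $L^2$-norms, $|\cdot|$ for Euclidean norms and $\langle\cdot,\cdot\rangle$ for the corresponding scalar products. Further, $|r|_1=\sum_i|r_i|$ and $\|r\|_1=\int_0^T|r|_1dt$. A prime denotes transposition, $E$ is the identity matrix, and $\operatorname{mes}$ is Lebesgue measure. Pointwise relations are understood almost everywhere.

A set is *meagre* if it is a countable union of nowhere dense sets. A property is *generic* if it holds outside a meagre set.

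A function of $(w,t)$ is *piecewise smooth* if it is obtained by taking maxima and minima of finitely many $C^2$ functions, called its *pieces*. Such functions are quasidifferentiable.

## 3. Statement of the Problem

Consider the system
$$\dot x=f(x,u,t),\qquad x(0)=x_0,\quad x(T)=x_T,\quad u(t)\in U,$$
where $U$ is $\mathbb R^m$ or a parallelepiped $\prod_i[\underline u_i,\overline u_i]$ with nonempty interior. We assume that a solution exists. The controls in solutions are understood to be bounded. For $\xi\in H$ put
$$r=z-f(x,u,t),\qquad y(t)=x_0+\int_0^tz\,d\tau,\qquad S(\xi)=\tfrac12|y(T)-x_T|^2+\tfrac12\|x-y\|^2 .$$
The functional of Fominyh (2022a) is
$$I(\xi)=\|r\|_1+\int_0^T\operatorname{dist}_1(u,U)\,dt+S(\xi),$$
where the distance is taken in the norm $|\cdot|_1$. For the Lagrange problem with cost $J=\int_0^Tf_0(x,u,t)\,dt$ he uses $J+\lambda I$. Division by $\lambda$ only rescales the steps, so both cases are covered by
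$$F(\xi)=\|r\|_1+\int_0^T\varphi(w,t)\,dt+S(\xi),\qquad \varphi=\operatorname{dist}_1(u,U)+\lambda^{-1}f_0 .$$
The functions $f_0,\dots,f_n$ are assumed piecewise smooth. The gradients in $w$ of their pieces are assumed bounded for $f_1,\dots,f_n$, and bounded by $C(1+|w|)$ for $f_0$. We have
$$\nabla S(\xi)=(x-y,\ p,\ 0),\qquad p(t)=y(T)-x_T-\int_t^T(x-y)\,d\tau .$$

Let $\ell_t(\zeta)$ be the derivative of $|z-f|_1+\varphi$ at $\xi(t)$ in the direction $\zeta$, plus $\langle\nabla S(\xi)(t),\zeta\rangle$. Let $-V(t)$ be a measurable selection of the minimizers of $\ell_t(\zeta)+|\zeta|^2/2$. This is the quasidifferential descent direction. Indeed, if $\ell_t(\zeta)=\max_v\langle v,\zeta\rangle+\min_\omega\langle\omega,\zeta\rangle$, then the minimum equals $-\frac12\max_\omega\min_v|v+\omega|^2$, and $V(t)=v+\omega$ for an optimal pair. The derivative of $F$ along $-V$ is $-\|V\|^2$. The point $\xi$ is *stationary* if $V=0$.

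Fix $\bar\gamma\in(0,\infty]$. A *run* of the method is a sequence
$$\xi^{k+1}=\xi^k-\gamma_kV^k,\qquad \gamma_k\in\operatorname*{Argmin}_{0\le\gamma\le\bar\gamma}F(\xi^k-\gamma V^k), \tag{1}$$
stopped if a stationary point is reached. A superscript $k$ marks objects computed at $\xi^k$. Exact directions may be discontinuous, so runs are considered in $H$.

**Jamming Problem.** Determine whether the starting points from which method (1) fails to approach a stationary point are exceptional.

## 4. Reduction to a Problem on Sign Changes

First describe the direction. Near $\xi(t)$ the integrand is a continuous selection of the functions $\langle\sigma,z-\tilde f\rangle+\tilde\varphi$. Here $\tilde f_i$ and $\tilde\varphi$ are pieces, $\sigma\in\{-1,1\}^n$, and $\sigma_i=\operatorname{sign}r_i(t)$ whenever $r_i(t)\ne0$. Hence $\ell_t$ is a continuous selection of forms $\langle v_j,\cdot\rangle$, where $v_j$ is the gradient of such a function plus $\nabla S(\xi)(t)$.

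Near $-V(t)$, the function $\ell_t$ is majorized by the maximum of those forms that agree with it at $-V(t)$. So $-V(t)$ also minimizes the sum of this maximum and $|\zeta|^2/2$, which is convex. Thus $V(t)$ is the point of least norm in the convex hull of some of the $v_j$. In particular,
$$|V_z-p|\le\sqrt n,\qquad |V_w|\le C(1+|w|+|y|), \tag{2}$$
and $V_z=\operatorname{sign}r+p$ wherever no component of $r$ vanishes.

Call a run *regular* if $r^k_i\neq0$ almost everywhere for all $k$ and $i$, and then put $\sigma^k=\operatorname{sign}r^k$. Call a point regular if all runs from it are regular.

**Lemma 4.1.** *Regular points are generic in $H$. They are also generic in every set $\xi+C_{2n+m}[0,T]$, $\xi\in H$, with the uniform metric.*

*Proof.* Let $\mathcal K_j$ consist of the functions $\Theta(w,t)$ that are bounded by $j$ and are Hölder with exponent $1/j$ and constant $j$. This class is compact under locally uniform convergence. Let $\mathcal N_{ij}$ be the set of $\xi$ such that, for some $\Theta\in\mathcal K_j$, the equality $z_i(t)=\Theta(w(t),t)$ holds on a set of measure at least $1/j$.

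The set $\mathcal N_{ij}$ is closed in $H$. To see this, pass to a subsequence along which the points converge almost everywhere and the functions $\Theta$ converge, and take the upper limit of the sets of equality.

Next fix $\xi$ and $\varepsilon>0$. Suppose that adding $\varepsilon\sin lt$ to $z_i$ gives a point of $\mathcal N_{ij}$ for every integer $l\ge1$. Along a subsequence the corresponding functions $\Theta_l(w(t),t)-z_i(t)$ converge to some $\theta(t)$. Then for every $\delta>0$
$$\limsup_l\ \operatorname{mes}\{|\varepsilon\sin lt-\theta(t)|\le\delta\}\ge1/j .$$
Approximating $\theta$ in measure by step functions shows that the left side is $O(\sqrt{\delta/\varepsilon})$, a contradiction. So $\mathcal N_{ij}$ is nowhere dense in each of the spaces considered.

Finally, take an irregular run, and let $k$ be the first index at which some $r_i^k$ vanishes on a set of positive measure. Pass to a subset of positive measure on which $w^0$ is bounded and, for each $l<k$, the vector $\sigma^l$ and the pieces defining $V^l$ do not depend on $t$.

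The least-norm points $v,\tilde v$ of two convex compact sets at Hausdorff distance $\Delta$ satisfy $|v-\tilde v|^2\le(|v|+|\tilde v|)\Delta$. The functions $y^l$ and $p^l$ are Hölder, and the vectors $v_j$ do not contain $z^l(t)$. By induction, $w^k(t)$ is on our subset a Hölder function of $(w^0(t),t)$. The same is then true of
$$z_i^0=f_i(w^k,t)+\sum_{l<k}\gamma_l(\sigma_i^l+p_i^l).$$
This Hölder function extends from a bounded set to an element of some $\mathcal K_j$. Hence $\xi^0\in\mathcal N_{ij}$ for large $j$. ∎

**Remark 1.** Along a regular run, exact line search makes successive gradients essentially orthogonal. This alone forces no decrease. For $|r_1|+|r_2|$, the cycle
$$(0,1)\to(-1,0)\to(0,-1)\to(1,0)\to(0,1)$$
consists of unit steps along successively orthogonal negative subgradients, and the function is constant on it. Every sign change in this cycle starts exactly at zero. Condition (B) below excludes such behaviour.

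In the next lemma $\Omega_k$ plays the role of the set where the residual changes sign at step $k$.

**Lemma 4.2.** *On a measure space $(\Omega,\mu)$, let real measurable functions satisfy $r^{k+1}=r^k-\gamma_kg^k$ for $0\le k<N$, where $\gamma_k>0$, $|g^k|\le2K$ and $K\ge1$. Let $\Omega_0,\dots,\Omega_{N-1}$ be measurable sets. Fix $\eta>0$, $\nu\in(0,1]$ and an integer $L\ge3$. Call distinct indices $k,j$ linked if $\mu(\Omega_k\cap\Omega_j)>\eta$. Suppose that*

*(A) among any $L$ indices two are linked;*

*(B) $\mu\{|g|\le\nu\}\le\eta/2$ for every convex combination $g$ of at most $L$ of the functions $g^k$.*

*Put $\Sigma=\sum\gamma_k$, $\Gamma=\max\gamma_k$, $D_k=\int_{\Omega_k}|r^k|\,d\mu$ and $D=\sum D_k$. Then*
$$\Sigma\le C(\nu^{-L}D+\Gamma). \tag{3}$$
*One may replace $\nu^{-L}$ by $\nu^{-1}$ in either of the following cases:*

*(a) $|g^k|\ge1/2$ for all $k$, and among any three indices two are linked;*

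*(b) $\gamma_{k+1}\le\kappa\gamma_k$ for all $k<N-1$, where $\kappa\ge1$.*

*The constant $C$ depends only on $K,L,\eta$ and, in case (b), on $\kappa$.*

*Proof.* Let $k<j$ be linked. Mark between one and $L$ of the steps $\gamma_k,\dots,\gamma_{j-1}$. Let $\alpha$ be the sum of the marked steps and $\alpha_0$ the sum of the others. By (B), we have $|r^k-r^j|\ge\nu\alpha-2K\alpha_0$ on a subset of $\Omega_k\cap\Omega_j$ of measure at least $\eta/2$. Hence
$$D_k+D_j\ge\tfrac\eta2(\nu\alpha-2K\alpha_0). \tag{4}$$

Prove (3). Put $s_k=\sum_{j<k}\gamma_j$, $\delta=\nu/(4K)$ and $\rho_k=16D_k/(\eta\nu)$. Define
$$Z_1=\bigcup_{k<N}[s_k-\rho_k,s_k+\rho_k].$$
Obtain $Z_{l+1}$ from $Z_l$ by extending each connected component to the left by $1/\delta$ times its length. Then
$$\operatorname{mes}Z_L\le(1+1/\delta)^{L-1}\frac{32D}{\eta\nu},$$
and the construction gives the implication
$$[s_{k+1},s_{k+1}+\delta\gamma_k]\subset Z_l\ \Longrightarrow\ [s_k,s_{k+1}]\subset Z_{l+1}. \tag{5}$$
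It suffices to show that $[0,\Sigma-2L\Gamma]\subset Z_L$.

Suppose that a point $\tau_1$ of this interval is not in $Z_L$. Given $\tau_l\notin Z_{L+1-l}$, define $k_l$ by $s_{k_l}\le\tau_l<s_{k_l+1}$. If $l<L$, use (5) to choose
$$\tau_{l+1}\in[s_{k_l+1},s_{k_l+1}+\delta\gamma_{k_l}]\setminus Z_{L-l}.$$
Since $\tau_{l+1}<\tau_l+2\Gamma$, all these points lie in $[0,\Sigma)$. We obtain indices $k_1<\dots<k_L$, and the steps strictly between $k_l$ and $k_{l+1}$ have sum at most $\delta\gamma_{k_l}$. Since $\tau_l\notin Z_1$, we also have $\rho_{k_l}<\gamma_{k_l}$ and $\rho_{k_{l+1}}<2\gamma_{k_l}$.

By (A), some $k_l<k_j$ are linked. Mark the steps with indices $k_l,k_{l+1},\dots,k_{j-1}$. Then $\alpha_0\le\delta\alpha$, and (4) gives $\rho_{k_l}+\rho_{k_j}\ge4\alpha$. But $\rho_{k_l}+\rho_{k_j}<\gamma_{k_l}+2\gamma_{k_{j-1}}\le3\alpha$. This contradiction proves (3).

Consider case (a). Call $k\le N-2$ *tight* if it is linked with $k+1$. Then $D_k+D_{k+1}\ge\eta\gamma_k/2$, so the tight steps have sum at most $4D/\eta$. Let $k<j\le N-2$ be successive indices that are not tight. Then $k$ is linked with $j$ or with $j+1$. Mark $\gamma_k$ in the first case and $\gamma_k,\gamma_j$ in the second. By (4),
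$$\nu\gamma_k\le2K\sum_{k<l<j}\gamma_l+\tfrac2\eta(D_k+D_j+D_{j+1}).$$
The right sides add up to at most $(8K+6)D/\eta$. At most two steps have not been counted, and they contribute at most $2\Gamma$.

Consider case (b). For $k\ge L-1$, two of the indices $k-L+1,\dots,k$ are linked. Apply (4) to them with all steps marked. Then $\alpha_0=0$ and $\alpha\ge\kappa^{-L}\gamma_k$, so
$$\gamma_k\le\frac{2\kappa^L}{\eta\nu}(D_{k-L+1}+\dots+D_k).$$
Sum over $k$ and add $L\Gamma$ for the first steps. ∎

## 5. Sufficient Conditions for Summability of the Steps

Let $\mathcal O$ be the open set of points $(w,t)$ near which each of $f_1,\dots,f_n,\varphi$ coincides with a single piece. Where $(w(t),t)\in\mathcal O$, put
$$P=(-f_x,\ E,\ -f_u),\qquad M=PP'=E+f_xf_x'+f_uf_u',\qquad h=(\varphi_x+x-y,\ p,\ \varphi_u).$$
If also no component of $r(t)$ vanishes, then $V=P'\operatorname{sign}r+h$.

Let $K\ge1$ bound the absolute row sums of $M$ on $\mathcal O$, and fix
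$$L=\lceil26K^2\rceil,\qquad \eta=2/L^2,\qquad \beta=T/(KL^22^{nL}).$$

Call $\bar\xi\in H$ *simple* if it is bounded, its residual is zero, and $(\bar w(t),t)\in\mathcal O$ for almost all $t$. From now on $P,M,h$ are computed at $\bar\xi$. Define
$$\bar\sigma=-M^{-1}Ph,\qquad \bar V=P'\bar\sigma+h,\qquad d(\xi)=\|w-\bar w\|+\|z-\bar z\|_1 .$$
Then $P\bar V=0$ and $|\bar V|\le|h|$. If all $|\bar\sigma_i|\le1$, then $\bar V(t)$ is the least-norm point of $P'[-1,1]^n+h$. In that case $\bar\xi$ is stationary exactly when $\bar V=0$.

Call a simple point *$\nu$-nonresonant*, $0<\nu\le1$, if all $|\bar\sigma_i|\le1/2$ and
$$\operatorname{mes}\{t:\ |(M(t)(\theta-\bar\sigma(t)))_i|\le2\nu\}\le\beta\qquad\text{for all } i \text{ and all }\theta\in[-1,1]^n. \tag{6}$$

**Theorem 5.1.** *There is $c_0=c_0(n,T,K)>0$ with the following property. Let $\bar\xi$ be $\nu$-nonresonant and*
$$\|\bar V\|^2\le c_0\nu^L. \tag{7}$$
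*Then there exist $\gamma_*\in(0,\bar\gamma)$, $\delta>0$ and $C$ such that, for all $N$, every regular run with $d(\xi^0)<\delta$ and $\gamma_0,\dots,\gamma_{N-1}\le\gamma_*$ satisfies*
$$\sum_{k<N}\gamma_k\le C\|r^0\|_1,\qquad \sum_{k<N}|\xi^{k+1}(t)-\xi^k(t)|\le C(1+|w^0(t)|)\,\|r^0\|_1 . \tag{8}$$
*In (7) one may replace $\nu^L$ by $\nu$ in either of the following cases:*

*(a) $\sum_{j\ne i}|M_{ij}|+2|(Ph)_i|\le M_{ii}/4$ for all $i$;*

*(b) only runs with $\gamma_{k+1}\le\kappa\gamma_k$ for $k<N-1$ are considered, and $c_0$ may depend on $\kappa$.*

*Proof.* Put $\Sigma=\sum_{k<N}\gamma_k$, and assume for now that $\Sigma\le2\gamma_*$. Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ below depend only on the problem and on $\bar\xi$.

*1) Freezing the coefficients.* We have $|y-\bar y|+|p-\bar p|\le Cd(\xi)$. Apply (2) and the discrete Gronwall inequality, first to $d$ and then pointwise. For $\delta,\gamma_*\le1$, along the whole polygon $\xi^0\xi^1\dots\xi^N$ we get
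$$d(\xi)\le C(\delta+\gamma_*),\qquad |V^k|\le C(1+|w^0|),\qquad |w-w^0|\le C\gamma_*(1+|w^0|). \tag{9}$$
Let $\mathcal T$ be the set of $t$ for which $|w^0(t)-\bar w(t)|\le\rho$ and $(\bar w(t),t)$ is at distance more than $2\rho$ from the complement of $\mathcal O$. Choose $\rho$ small, and then $\delta$ and $\gamma_*$ small. By Chebyshev's inequality and (9), we can ensure two things. First,
$$\int_{[0,T]\setminus\mathcal T}(1+|w^0|)^2dt\le\varepsilon. \tag{10}$$
Second, for $t\in\mathcal T$ the polygon stays in $\mathcal O$, and the values of $P$ and $h$ along it differ from their values at $\bar\xi$ by at most $\varepsilon$. Thus on $\mathcal T$
$$V^k=P'(\sigma^k-\bar\sigma)+\bar V+O(\varepsilon),\qquad r^{k+1}=r^k-\gamma_kg^k,\qquad g^k=M(\sigma^k-\bar\sigma)+O(\varepsilon).$$
Since $M\ge E$, for small $\varepsilon$ we have $|g_i^k|\le2K$ and $|g^k|_1\ge1/3$.

*2) The line search.* The step $\gamma_k$ is an interior minimizer in (1). For $t\in\mathcal T$ the integrand is differentiable in $\gamma$ at $\gamma_k$, because the run is regular. For all $t$ it is Lipschitz in $\gamma$ near $\gamma_k$ with constant $C(1+|w^0(t)|)^2$. Dominated convergence and (10) give $\int_{\mathcal T}\langle V^{k+1},V^k\rangle dt=O(\varepsilon)$. Since $P\bar V=0$, this means
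$$\int_{\mathcal T}\langle\sigma^{k+1}-\bar\sigma,\,M(\sigma^k-\bar\sigma)\rangle\,dt=-\|\bar V\|^2+O(\varepsilon). \tag{11}$$

*3) The hypotheses of Lemma 4.2.* Let $\Omega=\mathcal T\times\{1,\dots,n\}$, and let $\mu$ have density $M_{ii}(t)/\int_0^T\operatorname{tr}M\,dt$ on it. This density lies between $1/(nTK)$ and $K/(nT)$, and $1-O(\varepsilon)\le\mu(\Omega)\le1$. Regard $r^k$ and $g^k$ as scalar functions on $\Omega$, and put
$$\Omega_k=\{(t,i):\sigma_i^{k+1}(t)\ne\sigma_i^k(t)\}.$$
By (11) and $M\ge E$,
$$\int_{\mathcal T}\langle\sigma^k-\sigma^{k+1},M(\sigma^k-\bar\sigma)\rangle\,dt\ge nT/4-O(\varepsilon).$$
Each sign change contributes at most $3K$ to the integrand. Hence $\mu(\Omega_k)\ge1/(13K^2)$ for small $\varepsilon$. The measures of any $L$ of these sets add up to at least $2$, so the measures of their pairwise intersections add up to at least $1$. There are fewer than $L^2/2$ pairs, and (A) follows.

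A fixed convex combination of at most $L$ functions $g^k$ has the form $M(\theta(t)-\bar\sigma)+O(\varepsilon)$, where $\theta(t)\in[-1,1]^n$ takes at most $2^{nL}$ values. Take $\varepsilon$ so small that the error is at most $\nu$, and apply (6) to each value. The set in (B) then has measure at most $K2^{nL}\beta/T=\eta/2$.

In case (a) we have in addition $|g^k_i|\ge1/2$ and
$$\langle P'\sigma^{k+1}+h,\,P'\sigma^k+h\rangle\ge\sum_iM_{ii}\left(\sigma_i^{k+1}\sigma_i^k-\tfrac14\right).$$
The integral of the left side over $\mathcal T$ is $O(\varepsilon)$. Therefore $\mu(\Omega_k)\ge3/8-O(\varepsilon)\ge0.36$. For any three sets, the measures of the pairwise intersections add up to at least $0.08>3\eta$. So case (a) of the lemma applies.

*4) The balance of the residual.* Put $\Phi(r)=|r|_1-\langle\bar\sigma,r\rangle$, so that $\frac12|r|_1\le\Phi(r)\le\frac32|r|_1$. On $\mathcal T$ we have the identity
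$$\Phi(r^k)-\Phi(r^{k+1})=2\sum_{i:\,(t,i)\in\Omega_k}|r_i^k|+\gamma_k\langle\sigma^{k+1}-\bar\sigma,g^k\rangle .$$
Integrate it, use (11), and sum over $k$. With a suitable constant $C_2$, independent of $\varepsilon$, put
$$W=\tfrac32\|r^0\|_1+(\|\bar V\|^2+C_2\varepsilon)\Sigma .$$
We obtain $\int_{\mathcal T}|r^k|_1dt\le2W$ for $k\le N$, and $D\le KW/(2nT)$. Moreover,
$$\gamma_kT/6\le\int_{\mathcal T}|r^{k+1}-r^k|_1dt\le4W.$$
Lemma 4.2 now gives $\Sigma\le C_1\nu^{-L}W$ with $C_1=C_1(n,T,K)$. Take $c_0=1/(4C_1)$ and $C_2\varepsilon\le c_0\nu^L$. Then
$$\Sigma\le3C_1\nu^{-L}\|r^0\|_1 .$$
In cases (a) and (b) the same computation holds with exponent $1$ in place of $L$. The second estimate in (8) follows from (9).

It remains to remove the assumption $\Sigma\le2\gamma_*$. Since $\|r^0\|_1\le Cd(\xi^0)$, we may decrease $\delta$ so that the bound just obtained is at most $\gamma_*$. If it holds for $N-1$ steps, then the sum of $N$ steps is at most $2\gamma_*$. Induction completes the proof. ∎

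Call a simple stationary point *nonresonant* if all $|\bar\sigma_i|\le1/2$ and, for each $i$ and each $\theta\in[-1,1]^n$, one has $(M(\theta-\bar\sigma))_i\ne0$ almost everywhere.

**Corollary 5.2.** *Let $\bar\xi$ be a nonresonant stationary point. If a regular run satisfies $d(\xi^k)\to0$, then $\sum\gamma_k<\infty$ and $z^0$ is essentially bounded. Consequently, from a generic point of $H$ no run converges to any nonresonant stationary point.*

*Proof.* Condition (6) holds for some $\nu$. Otherwise a convergent sequence of vectors $\theta$ violating it with $\nu\to0$ would yield a zero set of measure at least $\beta$. Condition (7) holds because $\bar V=0$.

The $z$-component of $\bar V=0$ gives $\bar p=-\bar\sigma$. So $|p_i^k|\le3/4$ when $d(\xi^k)$ is small, and then
$$\tfrac14nT\gamma_k\le\|z^{k+1}-z^k\|_1\le d(\xi^k)+d(\xi^{k+1}). \tag{12}$$
Thus Theorem 5.1 applies to a tail of the run, and $\sum\gamma_k<\infty$. Hence $z^0=\bar z+\sum_k\gamma_k(\sigma^k+p^k)$ is bounded.

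The sets $\{\xi:|z|\le j\}$, $j=1,2,\dots$, are closed and nowhere dense in $H$. Lemma 4.1 finishes the proof. ∎

## 6. Quasidifferential Descent for Linear Systems

Let $f=Ax+Bu$ with constant matrices, so that $M=E+AA'+BB'$. We begin with the steering problem. Here $I$ is convex, and its stationary points are exactly its zeros.

**Theorem 6.1.** *Let $F=I$, and suppose that one of the following conditions holds:*

*(a) $\sum_{j\ne i}|M_{ij}|<M_{ii}/4$ for all $i$;*

*(b) $A'\sigma\neq0$ and $(M\sigma)_i\ne0$ for all $\sigma\in\{-1,1\}^n$ and all $i$.*

*Then there is $c=c(A,B,T)>0$ with the following property. Let $\bar x$ be a trajectory generated by a control $\bar u$ with values in a compact subset of $\operatorname{int}U$. Suppose that its errors $a=\bar x(0)-x_0$ and $b=\bar x(T)-x_T$ satisfy*
$$0<|a|^2+|b|^2\le c\min_i|a_i|. \tag{13}$$
*Then every regular run started sufficiently close to $\bar\xi=(\bar x,\dot{\bar x},\bar u)$ converges to a nonstationary point $\xi^\infty$, and $\|\xi^\infty-\xi^0\|\le C\|r^0\|_1$. Closeness is measured in $H$ in case (a) and in the uniform norm in case (b).*

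*Every solution of the steering problem is a uniform limit of such points $\bar\xi$.*

Condition (b) excludes only a proper algebraic subset of the pairs $(A,B)$. Condition (a) holds, for example, for all scalar systems and all chains of integrators.

*Proof.* The point $\bar\xi$ is simple, and
$$\bar x-\bar y=a,\qquad \bar p=b-a-(T-t)a,\qquad h=(a,\bar p,0),\qquad Ph=\bar p-Aa .$$
The function $(M(\theta-\bar\sigma))_i=(M\theta+Ph)_i$ is affine in $t$ with slope $a_i$. So (6) holds with $\nu=\frac\beta4\min_i|a_i|$.

Condition (13) implies $|a|,|b|\le c$. Hence $|h|\le Cc$ and $\|\bar V\|^2\le\|h\|^2\le Cc\nu$. For small $c$, the point is therefore $\nu$-nonresonant and satisfies (7) with exponent $1$. In case (a), it also satisfies condition (a) of Theorem 5.1.

*The steps near $\bar\xi$ are short.* At a point of a regular run,
$$V=P'\sigma+\nabla S+(0,0,q),$$
where $|q|\le\sqrt m$ and $q(t)=0$ if $u(t)\in\operatorname{int}U$. As $\xi\to\bar\xi$ in $H$, we have $\|q\|\to0$ and $\nabla S\to h$. Also $|M\sigma|_1\ge\langle\sigma,M\sigma\rangle\ge n$. For small $c$ and $\xi$ near $\bar\xi$, it follows that $\|PV\|_1\ge T/2$ and $\|\nabla S\|\,\|V\|\le T/4$. By convexity of $S$,
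$$I(\xi-\gamma V)\ge\gamma T/2-\|r\|_1+S(\xi)-\gamma T/4 .$$
The step does not increase $I$, so
$$\gamma T/4\le2\|r\|_1+\int_0^T\operatorname{dist}_1(u,U)\,dt. \tag{14}$$
The right side tends to zero as $\xi\to\bar\xi$.

*In case (b) the steps grow by a bounded factor.* Let $m_0>0$ be the least of the numbers $|A'\sigma|$ and $|(M\sigma)_i|$. Suppose that $\xi^k,\xi^{k+1},\xi^{k+2}$ are uniformly close to $\bar\xi$ and that $c$ is small. At these points $q=0$ and $V$ is the Gateaux gradient of $I$. With $g=PV$,
$$m_0/2\le|g_i|\le2K,\qquad |V_x|\ge m_0/2,\qquad |V_z|\le2\sqrt n .$$
Let $\mathcal S$ be the Hessian of $S$, and put
$$[V]^2=\langle\mathcal SV,V\rangle=\int_0^T\Big|V_x-\int_0^tV_z\,d\tau\Big|^2dt+\Big|\int_0^TV_z\,dt\Big|^2 .$$
The first integrand is at least $m_0^2/16$ for $t\le m_0/(8\sqrt n)$. So $[V]$ lies between two positive constants depending only on $A,B,T$.

By (14) the steps are interior minimizers. Hence $V^{k+1}$ is orthogonal to both $V^k$ and $V^{k+2}$. Subtracting these two relations gives
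$$0=\langle\sigma^{k+2}-\sigma^k,g^{k+1}\rangle-\gamma_k\langle\mathcal SV^k,V^{k+1}\rangle-\gamma_{k+1}[V^{k+1}]^2 .$$
Suppose that $\gamma_{k+1}>4K\gamma_k/m_0$. Then $r_i^{k+2}-r_i^k=-\gamma_kg_i^k-\gamma_{k+1}g_i^{k+1}$ has the sign of $-g_i^{k+1}$. The sign function is monotone, so the first term above is nonpositive. The Cauchy–Schwarz inequality then gives $\gamma_{k+1}[V^{k+1}]\le\gamma_k[V^k]$. In all cases, $\gamma_{k+1}\le\kappa\gamma_k$ with $\kappa=\kappa(A,B,T)$.

*Conclusion.* Fix a small neighbourhood of $\bar\xi$ in the relevant norm, and suppose that $\xi^0,\dots,\xi^{N-1}$ lie in it. By (14), the first $N$ steps are at most $\gamma_*$, and $\xi^N$ is close to $\bar\xi$ as well. So Theorem 5.1 applies. If $\xi^0$ is close enough to $\bar\xi$, then (8) puts $\xi^N$ in the same neighbourhood.

By induction, (8) holds for all $N$, and the run converges with the stated estimate. Since $I(\bar\xi)\ge T|a|^2/2>0$ and $I$ is continuous, the limit is not stationary.

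Finally, let $u^*$ solve the steering problem and take $u_c\in\operatorname{int}U$. Put $\bar u=(1-s)u^*+su_c$ and $\bar x(0)=x_0+s(1,\dots,1)'$. Then $b=O(s)$, so (13) holds for small $s>0$. These points tend uniformly to the solution as $s\to0$. ∎

For the Lagrange problem the adjoint function supplies nonresonance at the minimizer itself. This yields a global statement.

**Theorem 6.2.** *Let $(A,B)$ be controllable, $U=\mathbb R^m$, and $f_0=\frac12(x'Qx+u'Ru)$ with symmetric positive definite $Q$ and $R$. There are $n$ hyperplanes in $\mathbb R^{2n}$ such that the following holds for each $(x_0,x_T)$ outside them and all sufficiently large $\lambda$. The functional $F$ is strictly convex and has a unique stationary point $\bar\xi$. Moreover:*

*1) every regular run started near $\bar\xi$ in $H$ converges to a point $\xi^\infty$ with $\|\xi^\infty-\xi^0\|\le C\|r^0\|_1$, and hence jams if $C\|r^0\|_1<\|\xi^0-\bar\xi\|$;*

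*2) there is an open dense subset of $H$ such that every regular run started in it satisfies $\lim_kF(\xi^k)>\min F$.*

*In particular, a run from a generic point of $H$ has no stationary cluster point.*

*Proof.* The Hessian of $\lambda^{-1}J+S$ is positive on nonzero vectors, so $F$ is strictly convex. Put $\varepsilon=1/\lambda$ and $\bar\sigma=\varepsilon\psi$. The equations $r=0$ and $P'\bar\sigma+h=0$ become
$$\dot y=Ax+Bu,\quad \dot\psi=Qx-A'\psi,\quad u=R^{-1}B'\psi,\quad x=(E+\varepsilon Q)^{-1}(y+\varepsilon A'\psi),$$
$$y(0)=x_0,\qquad y(T)+\varepsilon\psi(T)=x_T .$$
At $\varepsilon=0$ this is the classical linear-quadratic boundary value problem, for which
$$\tfrac d{dt}\langle\psi,x\rangle=x'Qx+\psi'BR^{-1}B'\psi .$$
Zero boundary data therefore force $x=0$ and $B'\psi=0$, and controllability gives $\psi=0$. So the problem is uniquely solvable. The same holds for small $\varepsilon$, and the solutions converge in $C^1$ as $\varepsilon\to0$.

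At $\varepsilon=0$ the linear map $(x_0,x_T)\mapsto(x_0,\psi(0))$ is bijective. Hence each component of $M\dot\psi(0)=M(Qx_0-A'\psi(0))$ is a nonzero linear form in $(x_0,x_T)$. Exclude the $n$ kernels of these forms.

For small $\varepsilon$, each $(M\bar\sigma)_i$ is then a nonconstant analytic function, and $|\bar\sigma_i|\le1/2$. Thus $\bar\xi=(x,\dot y,u)$ is a nonresonant stationary point. Expanding the quadratic part of $F$ at $\bar\xi$, we find, with some $c_1>0$,
$$F(\xi)-F(\bar\xi)\ge\int_0^T\big(|r|_1-\langle\bar\sigma,r\rangle\big)dt+c_1\|w-\bar w\|^2\ge\tfrac12\|r\|_1+c_1\|w-\bar w\|^2 .$$
So $d(\xi)\to0$ whenever $F(\xi)\to\min F$.

Prove 1). The values $F(\xi^k)$ do not increase. Hence all $d(\xi^k)$ are small if $\xi^0$ is near $\bar\xi$. By (12) all steps are at most $\gamma_*$, and Theorem 5.1 gives the claim.

Prove 2). Directions and steps are now unique. Let $\mathcal R$ be the set of regular points. Let $\mathcal B\subset\mathcal R$ consist of the points for which $F(\xi^k)\to\min F$. By Corollary 5.2, the set $\mathcal B$ is meagre.

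The map $\xi^0\mapsto\xi^k$ is continuous on $\mathcal R$. Indeed, let a sequence of points converge in $H$, and suppose that these points and their limit have residual components nonzero almost everywhere. Then the signs converge in measure, so the directions converge in $H$. The convex functions minimized in (1) then converge pointwise to a function with a unique minimizer, so the steps converge too.

It follows that
$$\mathcal B=\bigcap_j\bigcup_k\{\xi^0\in\mathcal R:\ F(\xi^k)<\min F+1/j\}$$
is the intersection of $\mathcal R$ with a $G_\delta$ set. If $\mathcal B$ were dense in a ball, its complement in that ball would be meagre by Lemma 4.1. Since $\mathcal B$ itself is meagre, this contradicts Baire's theorem. Hence $H\setminus\overline{\mathcal B}$ is the required open dense set. ∎

## 7. Examples

**Example 7.1.** Take the system $\dot x=-x+u$, $x(0)=x(2)=0$, from Section 8 of Fominyh (2022a), with the functional $I$, $U=\mathbb R$ and $\bar\gamma=1$. Start from
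$$x^0=se^{-t},\qquad z^0=-se^{-t}+\frac{\delta}{1+t},\qquad u^0=0,$$
where $s>0$ is small and fixed. The method converges to a solution for $\delta=0$ and jams for every sufficiently small $\delta\ne0$.

Let $\delta\neq0$. By Theorem 6.1(a) it suffices to check regularity. The class of functions $g_1+g_2\ln(1+t)$, with $g_1$ entire and $g_2$ a polynomial, is closed under integration and contains the primitives of $1/(1+t)$. At a point with nonzero residual, $V=(\sigma+x-y,\ \sigma+p,\ -\sigma)$.

Suppose that $x^k$, $u^k$ and $z^k-\delta/(1+t)$ belong to this class on each of finitely many intervals. On each interval $r^k$ extends analytically to $(-1,\infty)$ and is unbounded as $t\to-1$. So it has finitely many zeros in $[0,2]$, and the same description holds at step $k+1$. By induction the run is regular.

Let $\delta=0$. Consider ordinary steepest descent for $S$ on the subspace $r=0$, with exact search on $[0,1]$. The map $\xi\mapsto(x-y,y(2))$ sends this subspace onto $L^2\times\mathbb R$, so this process converges linearly to a zero of $S$. Its iterates are proportional to $s$, whence $y^k,p^k=O(s)$ uniformly in $k$ and $t$. The recursion
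$$x^{k+1}=(1-\tfrac23\gamma_k)x^k+\tfrac23\gamma_k(y^k+\tfrac12p^k)$$
gives the same bound for $x^k$. Therefore $|\bar\sigma|=|x^k-y^k+p^k|/3\le1$ at every iterate, and the process coincides with (1).

**Example 7.2.** Consider the nonsmooth system of Example 7.2 in Fominyh (2022a):
$$\dot x_1=-|x_1|,\qquad\dot x_2=u,\qquad |u|\le1,\qquad x(0)=x(1)=0 .$$
Take $\bar x=(se^{-t},s)'$ and $\bar u=0$ with small $s>0$. This gives a simple point. Near its values $f$ is linear, and $M=2E$. As in the proof of Theorem 6.1, case (a) of Theorem 5.1 applies. Estimate (14) follows from the linear residual $r_2=z_2-u$ alone.

Hence every regular run started near $\bar\xi$ in $H$ converges to a point near $\bar\xi$. The functional is the sum of a function of $(x_1,z_1)$ and a convex function of $(x_2,z_2,u)$. The latter has minimum zero and is positive at the limit. So the limit is not stationary.

## 8. Discussion

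The mechanism of failure is expressed by (8). The remaining length of a run is controlled by the residual of the differential equation alone. If the residual is too small compared with the distance to a solution, the method cannot cover that distance. The limits of the results are as follows.

1) They concern the exact method (1). The computations of Fominyh (2022a) interpolate the direction on a grid, and the convergent variants cited there treat nearly active functions as active. We make no claim about those algorithms. Our results show that some change to (1) is needed even for linear systems.

2) Statement 2) of Theorem 6.2 uses Baire category in $L^2$, the norm in which the method is defined. Its proof uses the fact that tall narrow peaks of $z^0$ are small in this norm. The local statements do not rely on such peaks. They hold on uniformly open sets of regular points, and Example 7.1 has analytic initial data.

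3) For the pure steering functional $I$ we have not proved failure from a generic point of the whole space. At a solution $\bar\sigma=0$, so nonresonance fails with $\theta=0$. A weaker global fact holds for every system considered here: from a generic point, no run converges to a solution along a polygon of finite length, and in particular none converges at a linear rate. Indeed, along a regular run converging to a solution one has $p^k\to0$ uniformly. Finite length then gives $\sum\gamma_k<\infty$, and $z^0$ is bounded as in Corollary 5.2.

4) Theorem 5.1 does not cover reference processes that spend a positive amount of time on a kink of $f$ or $f_0$, or on the boundary of $U$. Theorem 6.1 leaves open the exceptional linear systems that satisfy neither (a) nor (b).

## 9. Conclusion

Jamming is not exceptional for exact quasidifferential descent on the functional with separated trajectory and derivative. For almost every linear system, nonstationary points that trap generic nearby runs accumulate at every solution of the steering problem. For controllable linear-quadratic problems with generic boundary data and a large penalty factor, the method fails from a generic starting point, although the functional is strictly convex. Both facts follow from one estimate for piecewise smooth systems, which bounds the sum of the steps by the initial residual.
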